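# Thermodynamic cost of rare-switching tracking: sharp heat and work frontiers for symmetric channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-state device tracks a fair bit that flips with small probability $r$ and is observed through a fixed, finite, symmetric memoryless channel of full support. We determine, to leading order, the least energy per update that any such device needs to reach error $e=e_B+r\Delta$, where $e_B$ is the causal Bayes error. The results cover all $e$ bounded away from $1/2$ with $\Delta\gg\log\log(1/r)$. Under local detailed balance, the least heat is an explicit function of the excess error, asymptotic to $\kappa_Q/\Delta$ when $e\to0$. The least Landauer work is $r(1-2e)\log\frac{1-e}{e}+\kappa_W/\Delta^2$, where $\kappa_W$ involves the first zero of the Airy function. Tracking within a fixed factor $1+\epsilon$ of the Bayes error therefore costs heat of order $1/\log(1/r)$ and Landauer work of order $1/\log^2(1/r)$. Both are far above the learning-rate bound, which is $O(r\log(1/r))$. Near the Bayes error, the penalties for limited memory and limited energy add, up to a lower-order allowance in the number of states.

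**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 82C31, 94A17, 60J10.

**Keywords.** energy–accuracy tradeoff; nonpredictive information; entropy production; hidden Markov models; finite memory; Airy function.

## 1 Introduction and results

A device that follows a signal through noise must keep absorbing and discarding observations during the long periods in which nothing changes. This costs energy. The device can save energy by responding more slowly, but it then makes more errors after each change. We find the optimal exchange between the two, over all finite-state randomized devices, when changes are rare.

Petkov [1] studied how many states this task requires for a binary symmetric channel, and explicitly left its thermodynamic cost aside. We keep that device class. We also use two tools from [1]: the last-switch decomposition of the error, and stationary flow balance for inhomogeneous birth–death chains.

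**Related work on the cost of sensing.** Still, Sivak, Bell and Crooks [2] showed that the nonpredictive information in a memory bounds its dissipation from below. Barato, Hartich and Seifert [3] bounded entropy production by a learning rate, and observed in a model of adaptation that a slow environment makes this bound very loose. Riechers, Boyd, Wimsatt and Crutchfield [4] showed that time-symmetric control can cost much more than the Landauer bound. These inequalities evaluate a given device. They do not identify the cheapest device of a given accuracy.

Energy–accuracy relations are known for particular biochemical networks [5, 6]. Bounds over general Markov networks are known for estimating a fixed concentration [7], for the response to kinetic perturbations [8], and for finite-time classification [9]. The idea of saving resources by idling before a change appears in data-efficient change detection [10]. We know of no earlier converse with a matching construction for the energy cost of tracking a switching bit through a noisy channel.

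### 1.1 Model and conventions

The hidden sign $S_t\in\{+,-\}$, identified with $\pm1$, is stationary and flips with probability $r\in(0,1/2)$ at each update. Given the hidden path, the observations $O_t$ are independent with laws $P_{S_t}$ on a fixed finite alphabet. The laws $P_+\ne P_-$ are strictly positive and *symmetric*: $P_-(o)=P_+(\bar o)$ for an involution $o\mapsto\bar o$. Put

$$\Lambda=\frac{P_+}{P_-},\quad a=\max_o\log\Lambda(o),\quad \chi^2=\mathbb E_-(\Lambda-1)^2,\quad D=\mathbb E_+\log\Lambda,$$

$$L=\log(1/r),\qquad \rho=1-2r.$$

A *device* consists of a finite state set, stochastic matrices $K_o$, and a stationary law of $(S_t,Y_t)$ under the update $Y_t\sim K_{O_t}(Y_{t-1},\cdot)$. Its error is the MAP error of estimating $S_t$ from $Y_t$. Let $e_m$ be the least error with at most $m$ states. The causal Bayes error satisfies $e_B\sim rL/D$ as $r\downarrow0$ [11].

We use two standard costs per update, in units of $k_BT$:

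$$Q=\mathbb E\log\frac{K_{O_1}(Y_0,Y_1)}{K_{O_1}(Y_1,Y_0)},\qquad W=H(Y_0\mid O_1)-H(Y_1\mid O_1).$$

The *heat* $Q$, possibly infinite, is the mean heat released under local detailed balance. It is also the work bound for time-symmetric control of time-even states [4]. The *Landauer work* $W\le Q$ is the bound for unrestricted control with a read-only observation. By stationarity it equals the nonpredictive information $I(Y_0;O_0)-I(Y_0;O_1)$ of [2]. Let $Q^*(e,r)$ and $W^*(e,r)$ be the infima of these costs over all devices, of any size, with error at most $e$.

Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. Define

$$\kappa_Q=\frac1{\sinh^2(a/2)},\qquad \kappa_W=\frac{8\alpha^3}{27\chi^2},$$

$$\tau(z)=\frac{\cosh(z/2)}{\sinh(a/2)},\qquad \gamma=\tau+\sqrt{1+\tau^2},\qquad G(z)=\int_0^z\gamma^2,$$

$$\Phi(x)=(1-2x)\,G\Big(\log\frac{1-x}x\Big),\qquad \Phi_0(x)=(1-2x)\log\frac{1-x}x .$$

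Since $\gamma(z)^2\sim\kappa_Q\mathrm e^{z}$ as $z\to\infty$, we have $\Phi(x)\sim\kappa_Q/x$ as $x\downarrow0$.

Call a target error $e=e(r)$ *admissible* if, as $r\downarrow0$,

$$\Delta:=\frac{e-e_B}{r}\ \text{ satisfies }\ \frac{\Delta}{\log L}\to\infty,\qquad\text{and}\qquad \limsup e<\frac12 .$$

Here $\Delta$ is the mean number of additional errors per switch.

**Theorem 1 (Heat frontier).** *For every $r\in(0,1/2)$, every device of error $e$ satisfies $Q\ge(r/\rho)\,\Phi(r+\rho e)$. For every admissible target, as $r\downarrow0$,*

$$\boxed{Q^*(e,r)\sim r\,\Phi(e-e_B).}$$

*In particular, $Q^*\sim\kappa_Q/\Delta$ if also $e\to0$.*

**Theorem 2 (Landauer frontier).** *For every admissible target, as $r\downarrow0$,*

$$\boxed{W^*(e,r)\sim r(1-2e)\log\frac{1-e}{e}+\frac{8\alpha^3}{27\chi^2}\Big(\frac r{e-e_B}\Big)^2 .}$$

The two terms cross at $e\asymp\sqrt{r/L}$. Well above this scale, the least Landauer work does not depend on the channel to leading order. Well below it, the cost of discarding noise between switches dominates. At the fixed tolerance $e=(1+\epsilon)e_B$,

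$$Q^*\sim\frac{\kappa_QD}{\epsilon L},\qquad W^*\sim\frac{\kappa_WD^2}{\epsilon^2L^2}.$$

For the binary symmetric channel, $\kappa_Q=4/\chi^2$ and $\kappa_W\approx3.787/\chi^2$.

The third result includes a state budget. The energy cost is then governed by the excess over $e_m$, with the same constants.

**Theorem 3 (State and energy penalties add).** *Let $m,k,\Delta$ depend on $r$, with $e_m=O(rL^2)$, $\Delta=O(L^2)$, and $\min(k,\Delta)/\log L\to\infty$.*

*(i) Devices with at most $m$ states and error at most $e_{m+k}+r\Delta$ satisfy*
$$Q\ge(1-o(1))\,\kappa_Q/\Delta,\qquad W\ge(1-o(1))\,\kappa_W/\Delta^2 .$$

*(ii) If $\log m=O(L)$, there are devices with at most $m+k$ states, error at most $e_m+r\Delta$, and $Q\le(1+o(1))\kappa_Q/\Delta$. There are also such devices with $W\le(1+o(1))\kappa_W/\Delta^2$.*

For the binary symmetric channel of error $\eta$ and for $\epsilon\ge0$, let $b_\epsilon\in[a,2a)$ solve $b\big((1-\eta)\mathrm e^{a-b}-\eta\big)=D/(1+\epsilon)$. By [1, Proposition 11 and Theorem 3], $(2/b_\epsilon+o(1))L$ states suffice for error $(1+\epsilon)e_B$ when $\epsilon>0$. That many are necessary when $\epsilon$ is at least an explicit threshold $\epsilon^*_\eta$.

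**Corollary 4.** *For the binary symmetric channel, fix $\epsilon_0=0$ or $\epsilon_0>\epsilon_\eta^*$, and fix $\epsilon>\epsilon_0$. Among devices with at most $2L/b_{\epsilon_0}$ states and error at most $(1+\epsilon)e_B$,*

$$\inf Q\sim\frac{\kappa_QD}{(\epsilon-\epsilon_0)L},\qquad \inf W\sim\frac{\kappa_WD^2}{(\epsilon-\epsilon_0)^2L^2}.$$

Sections 2 and 3 work with the device's posterior and match each other far from the Bayes error. Section 4 bounds both costs through the expected recovery time, provided that this time has a floor. Section 5 places an arbitrary device between two small birth–death chains that keep it idle almost always. In Sections 6 and 7 this construction supplies the floor and attains the two constants. Section 8 assembles the theorems.

## 2 Entropy balances and the posterior converse

Let $K_s=\sum_oP_s(o)K_o$. Let $\nu_s$ and $\mu_s$ be the laws of $Y_0$ and $Y_1$ given $S_1=s$. We write $\mu F=\sum_y\mu(y)F(y)$. Stationarity says

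$$\nu_s=(1-r)\mu_s+r\mu_{-s},\qquad \mu_s=\nu_sK_s. \tag{1}$$

Hence, for every function $F$,

$$\nu_s(K_sF-F)=r(\mu_s-\mu_{-s})F. \tag{2}$$

Also $\nu_+-\nu_-=\rho(\mu_+-\mu_-)$ and $\frac12\sum_y\min(\nu_+,\nu_-)=r+\rho e\ge e$.

In the converses we delete states of zero stationary mass, so that $\nu_\pm>0$. Put

$$z=\log\frac{\nu_+}{\nu_-},\qquad \mathcal L=\frac r2(\mu_+-\mu_-)z\ge0 .$$

This is a discrete-time form of the learning rate of [3]. Since $|z|\le L$, it is at most $rL$.

If $Q<\infty$, each $K_o$ has symmetric support. An *edge* is then a symbol $o$ together with an unordered pair of distinct states $\{y,y'\}$ such that $K_o(y,y')>0$. Define its two flows, and the entropy production under sign $s$, by

$$A_s=\nu_s(y)P_s(o)K_o(y,y'),\qquad A_s'=\nu_s(y')P_s(o)K_o(y',y),$$

$$\Sigma_s=\sum_{\text{edges}}(A_s-A_s')\log\frac{A_s}{A_s'}.$$

The following balances are standard; part (c) is the mismatch inequality of [12].

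**Lemma 5.** *(a) If $Q<\infty$, then $Q=\mathcal L+\frac12(\Sigma_++\Sigma_-)$.*

*(b) $W\ge\mathcal L+I(Y_1;O_1\mid S_1)$.*

*(c) For any positive weights $q$ on the states, $W\le\mathbb E\log\big[(qK_{O_1})(Y_1)/q(Y_1)\big]$.*

*Proof.* The heat conditional on $S_1=s$ is $\Sigma_s+(\mu_s-\nu_s)\log\nu_s$. By (1), $\frac12\sum_s(\mu_s-\nu_s)\log\nu_s=\mathcal L$. This proves (a).

Data processing gives $I(Y_0;S_1\mid O_1)\ge I(Y_1;S_1\mid O_1)$. Therefore

$$W\ge H(Y_0\mid O_1,S_1)-H(Y_1\mid O_1,S_1)=\tfrac12\sum_s\big(H(\nu_s)-H(\mu_s)\big)+I(Y_1;O_1\mid S_1).$$

Now $H(\mu_s)\le-\mu_s\log\nu_s$ gives (b).

Let $\pi_o$ be the law of $Y_0$ given $O_1=o$. Contraction of relative entropy gives

$$H(\pi_o)-H(\pi_oK_o)\le\pi_oK_o\log(qK_o)-\pi_o\log q .$$

Averaging over $o$ proves (c), since $Y_0$ and $Y_1$ have the same law. □

**Proposition 6.** *Every device of error $e$ satisfies*

$$Q\ge\frac r\rho\Phi(r+\rho e),\qquad \mathcal L\ge\frac r\rho\Phi_0(r+\rho e).$$

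*Proof.* **An inequality on one edge.** For the first claim assume $Q<\infty$. Put

$$B_s(z)=\frac{\gamma(z)\mathrm e^{-sz/2}}{\sinh(a/2)},\qquad g_s(z)=s\int_0^zB_s .$$

Then $1+B_++B_-=1+2\tau\gamma=\gamma^2$, so $z+g_+-g_-=G$.

Fix an edge. For $u\in[0,1]$ let

$$c_s=(1-u)A_s+uA_s',\qquad w_s=\frac{A_s-A_s'}{c_s},\qquad R=\frac{c_+}{c_-},\qquad z_u=\log\frac{R}{\Lambda(o)}.$$

The path $z_u$ runs from $z(y)$ to $z(y')$ with derivative $w_--w_+$. Integration along it gives

$$\sum_s(A_s-A'_s)\Big[\log\frac{A_s}{A_s'}-g_s(z(y'))+g_s(z(y))\Big]$$
$$=\int_0^1c_-\Big[R(1+B_+)w_+^2-(RB_++B_-)w_+w_-+(1+B_-)w_-^2\Big]du,$$

with $B_\pm$ evaluated at $z_u$. The discriminant of this quadratic form is

$$(RB_+-B_-)^2-4R\gamma^2=4R\gamma^2\Big(\frac{\sinh^2(\frac12\log\Lambda(o))}{\sinh^2(a/2)}-1\Big)\le0 .$$

The integral is therefore nonnegative.

**Summation.** Summing over edges and using (2), we get
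$$\Sigma_++\Sigma_-\ge r(\mu_+-\mu_-)\big(g_+(z)-g_-(z)\big).$$
With $\bar\nu=(\nu_++\nu_-)/2$, Lemma 5(a) gives

$$Q\ge\frac r2(\mu_+-\mu_-)G(z)=\frac r\rho\,\bar\nu\big[\tanh(z/2)\,G(z)\big].$$

The function $x\mapsto xG(2\operatorname{artanh}x)$ is even. On $[0,1)$ it is a product of nonnegative increasing convex functions, so it is convex. Since $\bar\nu|\tanh(z/2)|=1-2(r+\rho e)$, Jensen's inequality proves the first claim. The same last step, with $z$ in place of $G(z)$, proves the second. □

## 3 A ladder witness with prescribed posteriors

**Proposition 7.** *Let $\limsup e<1/2$. If $e/(rL)\to\infty$, then $Q^*\le(1+o(1))r\Phi(e)$. If $\liminf e>0$, then $W^*\le(1+o(1))r\Phi_0(e)$.*

*Proof.* We choose the stationary law first and then solve for the kernels.

**The law.** Fix a small $\delta>0$. Put
$$x=r+\rho e,\qquad z_*=\log\frac{1-x}{x}+\delta,\qquad n=\lceil z_*/\delta\rceil,\qquad h=z_*/n.$$
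Use states $-n,\dots,n$, with $z_j=jh$. For $|j|<n$ let $M_j=\tanh(\delta/2)\,x\,\mathrm e^{|z_j|}/(2n)$, and split the remaining probability equally between $M_{-n}$ and $M_n$. Define

$$m_j=\frac{M_j}{\cosh(z_j/2)},\qquad \nu_s(j)=m_j\mathrm e^{sz_j/2}.$$

These are probability vectors, and

$$\tfrac12\sum_j\min(\nu_+,\nu_-)\le x\tanh(\delta/2)+\frac{2x}{1+\mathrm e^\delta}=x .$$

A device with these laws thus has error at most $e$. Equation (1) holds if the net flow from $j$ to $j+1$ under sign $s$ is $sJ_j$, where

$$J_j=\frac r\rho\sum_{i\le j}(\nu_--\nu_+)(i),\qquad 0<J_j\le\frac r\rho\tanh\frac{z_*}2\qquad(-n\le j<n).$$

**The kernels.** Choose $o_+$ with $\Lambda(o_+)=\mathrm e^a$ and let $o_-=\bar o_+$. Then $P_s(o_\sigma)=p_0\mathrm e^{s\sigma a/2}$ for some $p_0>0$. On all other symbols the device holds.

Consider the pair $(j,j+1)$, with midpoint $z=z_j+h/2$. Put

$$C_\sigma=\cosh\frac{z+\sigma a}2,\qquad T_\sigma=\tanh\frac{z+\sigma a}2,\qquad \vartheta=T_+-T_-=\frac{\sinh a}{C_+C_-}.$$

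Then $1/C_++1/C_-=\vartheta\tau$, where $\tau=\tau(z)$. Take $g=\gamma(z)$ for the heat bound. For the work bound take $g=N\tau$, with a constant $N\ge2$ fixed before $\delta$. Set

$$w_\sigma=T_\sigma+\frac{\sigma g}{C_\sigma},\qquad b=\frac{J_j}{\vartheta(g-\tau)},\qquad k_j=\frac{b}{2p_0\sinh(h/4)},$$

$$K_{o_\sigma}(j,j+1)=\frac{k_j}{m_j}\Big(1+w_\sigma\tanh\frac h4\Big),\qquad K_{o_\sigma}(j+1,j)=\frac{k_j}{m_{j+1}}\Big(1-w_\sigma\tanh\frac h4\Big).$$

The $w_\sigma$ are bounded uniformly in $z$, so these entries are positive for small $\delta$. Since $\vartheta\asymp\mathrm e^{-|z|}$ and $g-\tau\asymp\mathrm e^{|z|/2}$, they are $O_\delta(rn/x)=O_\delta(rL/e)=o(1)$. The remaining probability holds.

The net flow under sign $s$ and symbol $o_\sigma$ is

$$b\,\mathrm e^{s(z+\sigma a)/2}(w_\sigma-s)=b\big[\sigma g+s(\sigma gT_\sigma-1/C_\sigma)\big].$$

Its sum over $\sigma$ is $sb\vartheta(g-\tau)=sJ_j$, as required. Its average over $s$ is $\sigma gb$.

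**Heat.** The ratios $m_{j+1}/m_j$ cancel between the two symbols. The pair $(j,j+1)$ therefore contributes

$$(1+O(h^2))\,gb\,\frac h2(w_+-w_-)=(1+O(h^2))\frac h2J_j\frac{g(1+g\tau)}{g-\tau}.$$

For $g=\gamma$ the last fraction equals $\gamma^2$. Since $\log\gamma$ is Lipschitz, summation gives

$$Q\le(1+O(\delta))\frac r\rho\tanh(z_*/2)\,G(z_*)\le(1+O(\delta))\frac r\rho\Phi(x).$$

Here $\Phi(x)\sim\Phi(e)$. Let $r\downarrow0$ and then $\delta\downarrow0$.

**Work.** If $\liminf e>0$, then $n$ is bounded, the masses are bounded below, and all moves have probability $O(r)$. Consequently

$$H(\pi_o)-H(\pi_oK_o)=(\pi_oK_o-\pi_o)\log\pi_o+O(r^2).$$

We have $\pi_{o_\sigma}(j)\propto m_j\cosh\frac{z_j+\sigma a}2$. The pair $(j,j+1)$ thus contributes

$$(1+O(h))\,gb\,\frac h2\vartheta=(1+O(h))\frac h2J_j\frac N{N-1}.$$

Hence $W\le(1+O(\delta))\frac N{N-1}\frac r\rho\Phi_0(x)+O(r^2)$. Let $r\downarrow0$, then $\delta\downarrow0$, then $N\to\infty$. □

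## 4 A converse from the recovery time

Let $f_s$ indicate the states that a fixed MAP rule decodes as $-s$. The *recovery time* from a state is its discounted number of future errors under sign $s$:

$$V_s=\sum_{k\ge0}(1-r)^kK_s^kf_s,\qquad 0\le V_s\le1/r .$$

Iterating $\nu_s=(1-r)\nu_sK_s+r\mu_{-s}$ gives the last-switch identity (compare [1, Proposition 22])

$$\frac r2\sum_s\mu_{-s}V_s=\frac12\sum_s\nu_sf_s=r+\rho e. \tag{3}$$

For numbers $v_\pm$ we write $\bar v=(v_++v_-)/2$.

**Proposition 8.** *Consider devices with $r\to0$ and $e\to0$, and numbers $\Delta\to\infty$ with $r\Delta\to0$. Suppose that there are $v_\pm\ge0$ with*

$$\mu_{-s}(v_s-V_s)_+\to0,\qquad e\le r\bar v+(1+o(1))r\Delta .$$

*Then $Q\ge(1-o(1))\kappa_Q/\Delta$ and $I(Y_1;O_1\mid S_1)\ge(1-o(1))\kappa_W/\Delta^2$.*

*Proof.* **A nonnegative function with unit drift.** Put $X_s=(V_s-v_s)_+$. By (3), and because $X_s\le1/r$,

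$$\tfrac12\sum_s\nu_{-s}X_s\le(1+o(1))\Delta. \tag{4}$$

Since $K_sV_s=(V_s-f_s)/(1-r)$, we have

$$K_sX_s\le X_s-1+U_s,\qquad U_s=f_{-s}+2rV_s+K_s(v_s-V_s)_+\ge0. \tag{5}$$

Moreover $\nu_{-s}U_s\to0$. For the first two terms this follows from (3). For the third, use $\nu_{-s}K_s\le\mathrm e^a\nu_{-s}K_{-s}=\mathrm e^a\mu_{-s}$.

We now work under the sign $-$ with the function $X_+$. The other sign is treated in the same way, with the same $a$ and $\chi^2$.

**Heat.** Assume $Q<\infty$, fix $\delta>0$, and put $X=X_++\delta\Delta$. On an edge with flows $A=A_-$ and $A'=A'_-$, define for $u\in[0,1]$

$$c=(1-u)A+uA',\qquad \frac c{X_u}=(1-u)\frac A{X(y)}+u\frac{A'}{X(y')},$$

and let $w=-\partial_u\log c$ and $\ell=\partial_u\log X_u$. Both $c$ and $c/X_u$ are affine in $u$, so

$$\int_0^1cw^2=(A-A')\log\frac A{A'},\qquad \int_0^1cw\ell=(A-A')\log\frac{X(y')}{X(y)},$$

$$\int_0^1c(w+\ell)\ell=A\Big(\frac{X(y')}{X(y)}-1\Big)+A'\Big(\frac{X(y)}{X(y')}-1\Big).$$

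Because $\kappa_Q(\Lambda-1)^2\le4\Lambda$, the form $w^2+\kappa_Q\Lambda(o)(w+\ell)\ell-\kappa_Qw\ell$ is nonnegative. Integrate it against $c$ and sum over edges. The factor $\Lambda(o)$ turns $K_-$ into $K_+$, and (2) gives

$$\Sigma_-\ge\kappa_Q\,\nu_-\Big[\frac{X-K_+X}X\Big]+\kappa_Qr(\mu_--\mu_+)\log X .$$

The last term is at least $-\kappa_Qr\log(1+1/(\delta r\Delta))=-o(1/\Delta)$. By (5) and Jensen's inequality,
$$\Sigma_-\ge\frac{\kappa_Q}{\nu_-X}-o(1/\Delta).$$
Average over the signs, apply (4) and Lemma 5(a), and let $\delta\downarrow0$.

**Information.** Fix $0<\alpha'<\alpha$ and $p=2\alpha'/3$. For $x\ge0$ let

$$\phi_0(x)=-\frac d{dx}\log\operatorname{Ai}(px-\alpha').$$

Airy's equation gives $\phi_0'-\phi_0^2=p^2(\alpha'-px)$. The Hadamard product of $\operatorname{Ai}$ over its zeros $-\alpha_k$ gives

$$\phi_0'(x)=p^2\sum_k(px-\alpha'+\alpha_k)^{-2}.$$

This is positive and decreases to zero. Choose $x_1$ with $\phi_0'(x_1)\le\delta$, and put $\phi(x)=\phi_0(\min(x,x_1))$. Then $\phi$ is bounded, concave and nondecreasing. Its right derivative is bounded and satisfies

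$$\phi'(x)-\phi(x)^2\ge p^2(\alpha'-px)-\delta\qquad(x\ge0). \tag{6}$$

Let $F=\phi(X_+/\Delta)$. Concavity and (5) give
$$K_+F\le F+\phi'(X_+/\Delta)(U_+-1)/\Delta.$$
Since $\mu_-F=\nu_-F+O(r)$, it follows that

$$\mathbb E\big[(1-\Lambda(O_1))F(Y_1)\mid S_1=-\big]=\mu_-F-\nu_-K_+F\ge\frac{\nu_-\phi'(X_+/\Delta)-o(1)}\Delta .$$

Apply the variational formula for relative entropy to the test function $2(1-\Lambda(o))F(y)/(\chi^2\Delta)$. Under the product law $P_-\otimes\mu_-$ it has mean zero and log-exponential moment $(2\nu_-F^2+o(1))/(\chi^2\Delta^2)$. Hence

$$I(Y_1;O_1\mid S_1=-)\ge\frac2{\chi^2\Delta^2}\Big(\nu_-\big[(\phi'-\phi^2)(X_+/\Delta)\big]-o(1)\Big).$$

By (4) and (6), the average of the bracket over the two signs is at least
$$p^2\alpha'-p^3-\delta-o(1)=\frac{4\alpha'^3}{27}-\delta-o(1).$$
Let $\delta\downarrow0$ and $\alpha'\uparrow\alpha$. □

## 5 Insulating an arbitrary device

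A *gate* is a birth–death chain on $0,\dots,n$ with up-probabilities $u_j(o)$ and down-probabilities $d_j(o)$, where $d_0=0$ and $u_j+d_j\le1/2$. It is entered only at its top state $n$, and the up-move from $n$ is its *exit*. We always use two copies. The minus gate reads $o$ and is decoded as $-$. The plus gate reads $\bar o$ and is decoded as $+$. Estimates stated for the minus gate hold for the plus gate with the signs exchanged.

In the minus gate, (2) gives, for $j<n$,

$$\nu_s(j)\,\mathbb E_su_j-\nu_s(j+1)\,\mathbb E_sd_{j+1}=sJ_j,\qquad J_j=r\sum_{i\le j}(\mu_--\mu_+)(i). \tag{7}$$

Note that $|J_j|\le r$. Conditional on sign $s$, let $E_s$ be the probability of an exit from gate $-s$. Let the *leak* $\varphi_s$ be the probability of an exit from gate $s$.

Now take a reference device with $m$ states, kernels $K^0_o$, laws $\mu^0_s$, error indicators $f_s$, recovery times $V_s$ and error $e^0$. Take probability vectors $\beta_\pm$ on its states and numbers $v_\pm$ such that

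$$e^0=O(rL^2),\qquad \beta_s\le L^3\mu^0_{-s},\qquad \beta_sV_s\le v_s=O(L^2). \tag{8}$$

The *insulated device* consists of the two gates and a copy of the reference states, called the *core*. Let $\mathcal K$ be the core together with the two top states, and put $\zeta=L^{-4}$.

- An exit from gate $-s$ enters the core with law $\beta_s$.
- A core state moves with probability $\zeta$ to the top of the gate that matches its reference decision. With probability $r^2$ it jumps to a uniform state of $\mathcal K$. Otherwise it follows $K^0_o$.
- Each top state makes the same uniform jump with probability $r^2$, taken from its holding probability.

The uniform jumps give every move inside $\mathcal K$ a reverse move. From here on, $\nu_s$ and $\mu_s$ refer to a stationary law of the new device.

**Lemma 9 (Insulation).** *Assume (8) and $\varphi_\pm=O(L^{-15})$. Then the core has mass $O(L^{-11})$, we have $E_s=O(r)$, and*

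$$\varepsilon_s:=\sum_{y\in\mathrm{core}}\nu_s(y)f_s(y)\le rv_s+O(r).$$

*The constants do not depend on $m$.*

*Proof.* Let $T=\sum_s\nu_s(\mathrm{core})=\sum_s\mu_s(\mathrm{core})$. Apply (2) to the indicator of gate $-s$. Then apply it to the indicator of the core and sum over $s$. This gives

$$E_s\le r+r^2+\zeta\varepsilon_s,\qquad \zeta T\le\sum_s(E_s+\varphi_s+r^2).$$

In particular $T\le\varepsilon_++\varepsilon_-+O(L^{-11})$.

Restricted to the core, (1) yields the componentwise inequality

$$\nu_s\le(1-r)(1-\zeta)\nu_sK^0_s+E_s\beta_s+\varphi_s\beta_{-s}+\iota_s,$$

where $\iota_s$ is a nonnegative measure of mass at most $r^2+rT$. Iterate this inequality and test it against $f_s$. For the leak term use $\beta_{-s}\le L^3\mu^0_s$, $(1-r)\mu^0_sK^0_s\le\mu^0_s$ and $\mu_s^0f_s\le2e^0$. We obtain

$$\varepsilon_s\le E_sv_s+\frac{2L^3e^0\varphi_s+r^2+rT}\zeta\le rv_s+O(r)+O(L^{-2})(\varepsilon_++\varepsilon_-).$$

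Summing over $s$ shows that $\varepsilon_\pm=O(rL^2)$. Substituting this back proves all three claims. □

## 6 A weakly biased gate and the recovery floor

Let $o_\pm$ be as in Section 3. Put $\theta=\tanh(a/2)$ and $p_*=P_+(o_+)+P_+(o_-)$, so that $P_s(o_\sigma)=p_*(1+s\sigma\theta)/2$. Fix $h\in(0,1)$. The *biased gate* holds on all symbols other than $o_\pm$, and has

$$u_j(o_\sigma)=\lambda_j(1+\sigma h),\qquad d_j(o_\sigma)=\lambda_j(1-\sigma h)\quad(j\ge1\text{ for }d_j),$$

$$\lambda_0=\frac1{2p_*\theta h\Delta},\qquad \lambda_j=\frac14\quad(j\ge1).$$

Put $\omega=(1-\theta h)/(1+\theta h)$, and let $n=O_h(\log L)$ be the least integer with $\omega^n\le L^{-15}$. Moving only on extreme likelihood ratios and lingering at an end state are ideas of Hellman and Cover [13]. The weak bias $h$ is what keeps the heat small.

**Proposition 10.** *Assume (8), $\Delta\to\infty$ and $\Delta=O(L^2)$. With biased gates, the insulated device has error at most $r\bar v+r\Delta+O_h(r\log L)$. If also $\log m=O(L)$, then*

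$$Q\le\Big(\frac1{2h}\log\frac{1+h}{1-h}+o(1)\Big)\frac{\kappa_Q}\Delta .$$

*Proof.* **Error.** In the minus gate put $F_s(j)=p_*\lambda_j\nu_s(j)$. Equation (7) reads

$$(1+s\theta h)F_s(j)-(1-s\theta h)F_s(j+1)=sJ_j .$$

Solving forward for $s=-$ gives

$$F_-(j)=\omega^jF_-(0)+O(r),\qquad F_-(0)\le\frac1{2\theta h\Delta}.$$

The leaks are thus $O(L^{-15})$, and Lemma 9 gives $F_+(n)=O(r)$. Solving backward for $s=+$ gives

$$F_+(j)\le\frac r{2\theta h}+O(r\omega^{n-j}).$$

Therefore $\nu_+(0)\le r\Delta+O(r)$, and $\nu_+(j)=O(r)$ for $j\ge1$. Adding the core error from Lemma 9 proves the error bound.

**Heat.** Extend $\lambda$ by $1/4$ on the core. By stationarity we may add $\log\lambda(Y_1)-\log\lambda(Y_0)$ inside the expectation defining $Q$. A move within the minus gate on symbol $o_\sigma$ then contributes $\sigma\ell_h$ if it goes up and $-\sigma\ell_h$ if it goes down, where $\ell_h=\log\frac{1+h}{1-h}$.

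Under sign $-$, these moves contribute

$$\ell_h\sum_{j<n}\big[(h-\theta)F_-(j)+(h+\theta)F_-(j+1)\big]\le\ell_hF_-(0)\frac{1-\theta^2}\theta+O(rn).$$

This is at most $\ell_h\kappa_Q/(2h\Delta)+O(rn)$, because $\kappa_Q=(1-\theta^2)/\theta^2$. Under sign $+$ they contribute $O(rn)$. A move inside $\mathcal K$ contributes at most $\log((m+2)/r^2)=O(L)$, and $\mathcal K$ has mass $O(L^{-11})$. Add the two gates, giving each sign weight $1/2$. □

The error bound in Proposition 10 also supplies the floor required by Proposition 8. If a device recovered unusually quickly from a set of appreciable mass, we could enter it only through that set and obtain a better device.

**Corollary 11 (Recovery floor).** *There is a constant $C$, depending only on the channel, with the following property. For devices with at most $m$ states and error $O(rL^2)$, there are $v_\pm\ge0$ with*

$$\mu_{-s}(v_s-V_s)_+=O(1/L),\qquad r\bar v\ge e_{m+\lceil C\log L\rceil}-O(r\log L).$$

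*Proof.* Let $v_s$ be the least number with $\mu_{-s}(V_s\le v_s)\ge L^{-3}$. Then $\mu_{-s}(V_s<v_s)<L^{-3}$. By (3), $v_s=O(L^2)$, and the first claim follows.

Let $\beta_s$ be $\mu_{-s}$ conditioned on $\{V_s\le v_s\}$. Then (8) holds with the given device as reference. Apply the error bound of Proposition 10 with $h=1/2$ and $\Delta=\log L$. □

## 7 An Airy gate

Let $\psi(x)$ be the positive multiple of $\operatorname{Ai}(\alpha(2x/3-1))$ with $\int_0^\infty\psi^2=1$. Airy's equation and integration by parts give

$$\int_0^\infty x\psi^2=1,\qquad\int_0^\infty\psi'^2=\frac{4\alpha^3}{27}. \tag{9}$$

This is the classical ground state of a linear potential on a half-line. The same extremal problem occurs in optical phase estimation [14].

We place the density $\psi^2$ on a logarithmic mesh. For small fixed $h>0$, put

$$x_j=\mathrm e^{-jh}\log(1/h),\qquad c_j=\psi(x_j)^2\quad(j\ge0),\qquad c_{-1}=0 .$$

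Since $|x\psi'/\psi|=O(1+x^{3/2})$, the number $\omega=\sup_{j\ge0}c_j/c_{j+1}$ tends to $1$ as $h\downarrow0$. Take $h$ so small that $\omega\mathrm e^h<\min(2,1+\chi^2)$. For fixed $h$ we have $c_j\asymp x_j^2$ and $c_{j-1}/c_j=\mathrm e^{2h}+O(x_j)$.

With $C_0=2(\mathrm e^a+2)$, the *Airy gate* is given by

$$u_j(o)=\lambda_j\Lambda(o),\qquad d_j(o)=\lambda_j\frac{c_{j-1}}{c_j},\qquad \frac1{\lambda_j}=\chi^2h\Delta x_j+C_0 .$$

We use it in two settings.

- **Case A.** Assume $\Delta/\log L\to\infty$, $\Delta=O(L^2)$, $\log m=O(L)$ and (8). Let $n$ be least with $x_n\le L^{-8}$, and use the insulated device. Then $n=O_h(\log L)$.
- **Case B.** Assume $\Delta/L\to\infty$ and $r\Delta\to0$. Let $n$ be least with $x_n^2\le r\Delta$. There is no core, and each exit goes directly to the other top state. Then $2hn=\log(1/(r\Delta))+O_h(1)$. Put $\bar v=0$.

In both cases $n=o(\Delta)$ and $r\Delta=O(x_n^2)$.

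**Proposition 12.** *Let $\delta>0$. In either case, for all sufficiently small $h$ and then all sufficiently small $r$, the device has error at most $r\bar v+(1+\delta)r\Delta$, and*

$$W\le(1+\delta)\Big(\frac{\kappa_W}{\Delta^2}+r\log\frac1{r\Delta}\Big).$$

*Proof.* Implied constants may depend on $h$.

**Stationary masses.** In the minus gate put

$$F_s(j)=\lambda_j\nu_s(j),\qquad q_j=\frac{c_j}{\chi^2\Delta\lambda_j}=c_j\Big(hx_j+\frac{C_0}{\chi^2\Delta}\Big).$$

Since $\mathbb E_-\Lambda=1$ and $\mathbb E_+\Lambda=1+\chi^2$, equation (7) reads

$$\frac{F_-(j+1)}{c_{j+1}}=\frac{F_-(j)+J_j}{c_j},\qquad (1+\chi^2)F_+(j)=J_j+\frac{c_j}{c_{j+1}}F_+(j+1). \tag{10}$$

The first equation gives

$$\frac{\nu_-(j)}{q_j}=\frac{\nu_-(0)}{q_0}+O\Big(\frac{r\Delta}{x_j^2}\Big)=O(1). \tag{11}$$

The leak $F_-(n)=O(x_n^2/\Delta)$ is therefore $O(L^{-16})$ in Case A and $O(r)$ in Case B. It follows that $F_+(n)=O(r)$. In Case A this is Lemma 9. In Case B it follows from $E_+\le r+\varphi_+$, an instance of (2). The second equation in (10) now gives

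$$F_+(j)\le\frac r{1+\chi^2-\omega}+O\Big(r\Big(\frac\omega{1+\chi^2}\Big)^{n-j}\Big). \tag{12}$$

Thus the wrong gate has mass $O(r\Delta)\to0$ under each sign, and the minus gate has $\nu_-$-mass tending to one. By (11) and dominated convergence, for each fixed $j$,

$$\frac{\nu_-(j)}{q_j}\to\frac1{Z_h},\qquad Z_h=\sum_{i\ge0}hx_ic_i. \tag{13}$$

As $h\downarrow0$, both $Z_h$ and $\sum_ihx_i^2c_i$ tend to $1$, by the normalization of $\psi$ and (9).

**Error.** Multiply the second equation in (10) by $x_j=\mathrm e^hx_{j+1}$ and sum over $j<n$. Using $J_j\le r\sum_{i\le j}\mu_-(i)$, we get

$$(1+\chi^2-\omega\mathrm e^h)\sum_{j\le n}x_jF_+(j)\le\frac r{1-\mathrm e^{-h}}\sum_{i\le n}x_i\mu_-(i)+o(r).$$

The sum on the right converges to $Z_h^{-1}\sum_ihx_i^2c_i$. The $\nu_+$-mass of the minus gate equals
$$\chi^2h\Delta\sum_jx_jF_+(j)+O(rn).$$
For small $h$ it is therefore eventually at most $(1+\delta/2)r\Delta$. Together with Lemma 9 in Case A, this proves the error bound.

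**Work at the tops and in the core.** Apply Lemma 5(c), with weights $q_j$ on both gates and weight $q_n$ on every core state. In the minus gate, for $j<n$,

$$\frac{(qK_o)(j)}{q_j}=1+(\Lambda(o)-1)\xi_j,\qquad \xi_j=\lambda_j\Big(\frac{c_{j-1}}{c_j}-1\Big). \tag{14}$$

This ratio lies in $[1/2,3/2]$.

Consider updates that start at $n-1$, at $n$, or in the core. In Case A they have probability $O(L^{-11})$, and the logarithm in Lemma 5(c) is at most $O(L)$. They contribute $o(\Delta^{-2})$. In Case B the logarithm is at most $O(\lambda_n)$ on these updates. They contribute $O(r)$, since $F_\pm(n-1)$ and $F_\pm(n)$ are $O(r)$.

For $j\le n-2$, let $\Gamma_s(j)$ be the conditional mean of that logarithm given $Y_0=j$ and $S_1=s$. A move has probability $O(\lambda_j)$, so (14) gives

$$\Gamma_+(j)=\chi^2\xi_j+O(\lambda_j^2),\qquad \Gamma_-(j)=O(\lambda_j^2).$$

**Work after a switch.** By (12),

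$$\sum_{j\le n-2}\nu_+(j)\Gamma_+(j)\le\frac{\chi^2(\mathrm e^{2h}-1)}{1+\chi^2-\omega}\,rn+O(r)+O\Big(r\sum_{j\le n}\lambda_j\Big).$$

In Case A this is $O(r\log L)=o(\Delta^{-2})$. In Case B the last term is
$$O\big(r/(\Delta x_n)\big)=O\big(\sqrt{r\Delta}/\Delta^2\big)=o(\Delta^{-2}).$$
For small $h$, the other terms are eventually at most $(1+\delta/2)\,r\log(1/(r\Delta))$.

**Work between switches.** Extend the gate to all $j\ge0$ by the same formulas, and define $\Gamma_-(j)$ accordingly. We have $\Delta^2q_j\lambda_j^2=O(x_j)$, which is summable. By (11), (13) and dominated convergence,

$$\sum_{j\le n-2}\nu_-(j)\Gamma_-(j)=\frac1{Z_h}\sum_{j\ge0}q_j\Gamma_-(j)+o(\Delta^{-2}).$$

Group the last sum by the state after the update. Using (14), and dominated convergence once more, we find

$$\sum_{j\ge0}q_j\Gamma_-(j)=\sum_{j\ge0}q_j\,\mathbb E_-\Big[\big(1+(\Lambda-1)\xi_j\big)\log\big(1+(\Lambda-1)\xi_j\big)\Big]$$
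$$=\frac1{2\chi^2\Delta^2}\sum_{j\ge0}\frac{(c_{j-1}-c_j)^2}{hx_jc_j}+o(\Delta^{-2}).$$

The term $j=0$ equals $c_0/(hx_0)$. It tends to zero with $h$, because $\psi$ decays faster than any exponential. By Cauchy–Schwarz on each interval $[x_j,x_{j-1}]$, the other terms sum to at most

$$(1+\sqrt\omega)^2\,\frac{\mathrm e^h-1}h\int_0^\infty\psi'^2\ \longrightarrow\ \frac{16\alpha^3}{27}\qquad(h\downarrow0).$$

For small $h$, the work between switches is thus eventually at most $(1+\delta/2)\kappa_W/\Delta^2$. Add the two gates, giving each sign weight $1/2$. The $O(r)$ terms are absorbed because $\log(1/(r\Delta))\to\infty$. □

## 8 The matched frontiers

**Lemma 13.** *We have $e_m\ge e_B$ for every $m$. For small $r$ and $m=\lceil r^{-4}\rceil$, we have $e_m\le e_B+O(r^2)$.*

*Proof.* The Bayes log-odds obey

$$Z_t=2\operatorname{artanh}\big(\rho\tanh(Z_{t-1}/2)\big)+\log\Lambda(O_t).$$

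This recursion is $\rho$-Lipschitz and takes values in $[-L-a,L+a]$. For any device, the log-odds of $S_t$ given $(Y_0,O_1,\dots,O_t)$ obey the same recursion, so their MAP error tends to $e_B$. The state $Y_t$ is a randomized function of these data, which proves the first claim.

Rounding the recursion to a grid of mesh $r^3$ gives a device with at most $r^{-4}$ states. In stationarity its state is within $r^2$ of $Z_t$. Its sign can differ from the Bayes decision only when $|Z_t|\le r^2$, which proves the second claim. □

*Proof of Theorem 3.* For (i), eventually $k\ge\lceil C\log L\rceil$. Corollary 11 then gives numbers $v_\pm$ with $\mu_{-s}(v_s-V_s)_+\to0$ and

$$e\le e_{m+k}+r\Delta\le r\bar v+(1+o(1))r\Delta .$$

Apply Proposition 8 and Lemma 5(b).

For (ii), take a reference device with at most $m$ states and error at most $e_m+r$. Put $\beta_s=\mu^0_{-s}$ and $v_s=\beta_sV_s$. By (3), condition (8) holds and $r\bar v\le e_m+2r$. Apply Proposition 10, or Case A of Proposition 12, with $(1-2\delta)\Delta$ in place of $\Delta$. For fixed small $\delta$ and $h$, the error is eventually at most $e_m+r\Delta$, and the $O_h(\log L)$ added states number at most $k$. Let $r\downarrow0$, then $h\downarrow0$, then $\delta\downarrow0$. □

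*Proof of Theorems 1 and 2.* The inequality in Theorem 1 is Proposition 6. For the asymptotic statements we may pass to subsequences, so three cases suffice.

**1. $\Delta\le L^2$.** Here $r\Phi(e-e_B)\sim\kappa_Q/\Delta$ and $r\Phi_0(e)=o(\Delta^{-2})$. Theorem 3(i), with $m$ the size of the device, gives both lower bounds because $e_B\le e_{m+k}$. Theorem 3(ii), with $m=\lceil r^{-4}\rceil$ and $\Delta-1$ in place of $\Delta$, gives both upper bounds by Lemma 13.

**2. $\Delta>L^2$ and $e\to0$.** Now $e\sim r+\rho e\sim e-e_B=r\Delta$. Propositions 6 and 7 prove Theorem 1. For Theorem 2, combine Lemma 5(b), the bound on $\mathcal L$ in Proposition 6, and Proposition 8 with $v_\pm=0$. This gives

$$W^*\ge(1-o(1))\big(r\log(1/e)+\kappa_W/\Delta^2\big).$$

Case B of Proposition 12, with $(1-2\delta)\Delta$ in place of $\Delta$, gives the matching upper bound.

**3. $\liminf e>0$.** Here $\Delta^{-2}=O(r^2)$ is negligible. Lemma 5(b) and Propositions 6 and 7 prove both theorems. □

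*Proof of Corollary 4.* The function $b_\epsilon$ is continuous and strictly increasing. The quoted results of [1] therefore imply $e_{m'}/e_B\to1+\epsilon_0$ whenever $m'/L\to2/b_{\epsilon_0}$. Put $m=\lfloor2L/b_{\epsilon_0}\rfloor$ and $k=\lceil\sqrt L\rceil$. Apply Theorem 3(i) at $m$ and Theorem 3(ii) at $m-k$. In both applications $\Delta\sim(\epsilon-\epsilon_0)L/D$. □

## 9 Scope and open questions

The theorems concern the two functionals $Q$ and $W$, which charge the device and not the process that produces its observations. The two costs are minimized separately. A physical protocol that approaches $W$ may need slow driving and auxiliary states, which are not counted here.

The channel is fixed throughout, and no uniformity is claimed as it becomes noiseless or uninformative. The exact frontiers for $\Delta=O(\log L)$ are not determined. Asymmetric channels, temporally correlated observation noise, and signals with more than two values are also not covered.

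## References

[1] S. Petkov, State complexity of rare-switching tracking: universal bounds and sharp counter tradeoffs, hexagon:2611.00656v1 (2026).

[2] S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, Thermodynamics of prediction, *Phys. Rev. Lett.* **109**, 120604 (2012), arXiv:1203.3271.

[3] A. C. Barato, D. Hartich and U. Seifert, Efficiency of cellular information processing, *New J. Phys.* **16**, 103024 (2014), arXiv:1405.7241.

[4] P. M. Riechers, A. B. Boyd, G. W. Wimsatt and J. P. Crutchfield, Balancing error and dissipation in computing, *Phys. Rev. Research* **2**, 033524 (2020), arXiv:1909.06650.

[5] P. Mehta and D. J. Schwab, Energetic costs of cellular computation, *Proc. Natl. Acad. Sci. USA* **109**, 17978–17982 (2012).

[6] C. C. Govern and P. R. ten Wolde, Optimal resource allocation in cellular sensing systems, *Proc. Natl. Acad. Sci. USA* **111**, 17486–17491 (2014).

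[7] S. E. Harvey, S. Lahiri and S. Ganguli, Universal energy-accuracy tradeoffs in nonequilibrium cellular sensing, arXiv:2002.10567.

[8] K. Ptaszyński, T. Aslyamov and M. Esposito, Dissipation bounds precision of current response to kinetic perturbations, *Phys. Rev. Lett.* **133**, 227101 (2024).

[9] T. Aslyamov and M. Esposito, Physical limits to stochastic classifiers, arXiv:2610.20481.

[10] T. Banerjee and V. V. Veeravalli, Data-efficient quickest change detection with on–off observation control, *Sequential Anal.* **31**, 40–77 (2012).

[11] R. Khasminskii and O. Zeitouni, Asymptotic filtering for finite state Markov chains, *Stochastic Process. Appl.* **63**, 1–10 (1996).

[12] A. Kolchinsky and D. H. Wolpert, Dependence of dissipation on the initial distribution over states, *J. Stat. Mech.* 083202 (2017).

[13] M. E. Hellman and T. M. Cover, Learning with finite memory, *Ann. Math. Statist.* **41**, 765–782 (1970).

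[14] D. W. Berry, M. J. W. Hall, M. Zwierz and H. M. Wiseman, Optimal Heisenberg-style bounds for the average performance of arbitrary phase estimates, *Phys. Rev. A* **86**, 053813 (2012).
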